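# SUPERQUADRATIC CONVERGENCE OF NEWTON'S METHOD FOR LINEAR PROGRAMMING WITH SEPARATE STEPS, AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

The primal-dual Newton method without centring is studied for non-degenerate linear programs with $m$ equations and $n$ variables, from strictly feasible points near the solution. The direct and dual steps each stop short of the boundary by a fraction comparable to $\Phi^r$, where $\Phi$ is the duality gap and $r>1$. Let $\ell=\min(m,n-m)$, and let $\theta_s>2$ be the root of $\theta^s(\theta-2)=r-1$. For every size with $\ell\ge4$, an open set of problems is constructed on which the R-order of convergence is at least $\theta_{\ell+5}$ from all such points near the central path. Conversely, if no row or column of the scaled optimal tableau has a repeated entry, the R-order is at most $\theta_{\ell-1}$ for almost all starting points and almost all choices of the fractions. For fixed $r$, the best order guaranteed on such problems is therefore $2+\Theta(2^{-\ell})$. With a common direct and dual step, no rule gives R-order above two unless the tableau, regarded as a matrix game, has value zero.

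## INTRODUCTION

Evtushenko, Zhadan and Cherenkov [1] applied Newton's method to the optimality conditions of linear programming (LP), with different steps in the direct and dual spaces. At feasible points their direction is the primal-dual affine scaling direction of [2], and separate steps were used in the implementation [3]. Theorem 3 of [1] gives quadratic convergence on non-degenerate problems when both steps stop short of the boundary by a fraction proportional to the duality gap. Quadratic convergence of related methods is proved in [4]–[7]. Higher orders have been obtained by reusing a factorization or by following higher-order arcs [8, 9]. Exact termination is possible if a projection is added [10] or boundary points are admitted [1, Theorem 4]. The method of [1] was developed further in [11, 12]. To the author's knowledge, two is the highest order established on an open set of problems for interior iterates that use one Newton direction per iteration.

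This paper asks how far Theorem 3 of [1] can be improved by the choice of steps alone. The problems are non-degenerate and the iterates strictly feasible throughout. Section 2 shows that, outside a null set of problems, a common step never gives order above two. Section 3 shows that separate steps do. For every size with $\ell\ge4$, there is an open set of problems on which the rule of [1], with a higher power of the gap, attains any prescribed order from points near the solution and the central path. Section 4 determines the cost. For a generic problem and a set of starting points of positive measure, a guarantee of order $\rho>2$ requires a power of at least $1+\rho^{\ell-1}(\rho-2)$. On the constructed problems the power $1+\rho^{\ell+5}(\rho-2)$ suffices.

The upper bound of Section 4 permits adaptive rules, but needs a small random perturbation of the fractions. It is not proved here for an individual unperturbed rule. The construction of Section 3 has no such restriction.

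Near the solution the method resembles the discrete replicator dynamics of a zero-sum game [13]. The effect of the ratio test on a single common step is already visible in the step formulae of [4, 5]; Section 2 bounds its cumulative effect. The use of piecewise-linear recurrences for logarithms is in the spirit of the tropical analysis in [14]. Lemma 4 is a standard consequence of Cartan's lemma [15], and more general estimates of that kind are given in [16, 17].

## 1. STATEMENT OF THE PROBLEM, THE METHOD NEAR A SOLUTION

Consider the pair of problems

$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top u: v=c-A^\top u\ge0\},\tag{1.1}$$

where $A$ is an $m\times n$ matrix of rank $m<n$. Put $d=n-m$ and $\ell=\min(m,d)$. As in [1], the solutions are assumed unique and non-degenerate. Thus we may write $A=[B\mid N]$, with $B$ invertible and

$$x_*^B>0,\quad x_*^N=0,\quad v_*^B=0,\quad v_*^N>0.$$

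Subscripts on vectors number the iterations and superscripts number the components. The vector of ones is $e$, $D(x)$ is the diagonal matrix with diagonal $x$, and $|\cdot|$ is the $l_1$ norm. The letters $C$ and $\gamma$ denote large and small positive constants, independent of the iteration number. We write $f\asymp g$ if $\gamma g\le f\le Cg$.

Starting from a strictly feasible pair, the method is

$$x_{k+1}=D(x_k)[e+\tau_k(\eta_k-e)],\qquad v_{k+1}=D(v_k)(e-\alpha_k\eta_k),\tag{1.2}$$

where $\eta=D^{-1}(v)A^\top[AD(x)D^{-1}(v)A^\top]^{-1}b$. Steps are *admissible* if they are non-negative and keep $x$ and $v$ positive. Let $\tau_k^*$, $\alpha_k^*$ be the steps to the boundary, and let $\Phi_k=x_k^\top v_k$. Rule (3.1) of [1] is

$$\tau_k=(1-\varrho_k)\tau_k^*,\qquad \alpha_k=(1-\varrho_k)\alpha_k^*,\qquad 0<\varrho_k<1.\tag{1.3}$$

We are mainly interested in fractions satisfying

$$\varkappa_1\Phi_k^r\le\varrho_k\le\varkappa_2\Phi_k^r,\qquad 0<\varkappa_1\le\varkappa_2,\quad r>1.\tag{1.4}$$

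The quadratically convergent rule (3.4) of [1] corresponds to $r=1$.

Put $a_k=\ln(1/\Phi_k)$. The order is *at least* $\rho$ if $\liminf a_k^{1/k}\ge\rho$, and *at most* $\rho$ if $\limsup a_k^{1/k}\le\rho$. This is order in the sense of R-convergence [18]. For $s\ge0$, define $\theta_s>2$ by

$$\theta_s^{\,s}(\theta_s-2)=r-1.\tag{1.5}$$

Introduce the coordinates $z=[p,q]$ and the $d\times m$ *tableau* $G$:

$$p=D(v_*^N)x^N,\qquad q=D(x_*^B)v^B,\qquad G=D^{-1}(v_*^N)N^\top(B^\top)^{-1}D^{-1}(x_*^B).$$

The components of $p$ correspond to rows of $G$, and those of $q$ to columns. Every matrix $G$ occurs: take $A=[I\mid G^\top]$, $b=e$, $c^B=0$, $c^N=e$. Since $G$ depends continuously on the data, an open set of tableaux gives an open set of problems.

**Lemma 1.** *Let $y=\eta^N$ and $w=e-\eta^B$. At a strictly feasible pair, $\Phi=|p|+|q|$ and*

$$D(e+Gq)y=GD(q)(e-w),\qquad D(e-G^\top p)w=-G^\top D(p)(e-y).\tag{1.6}$$

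*The next iterate is*

$$p_+=D(p)[(1-\tau)e+\tau y],\qquad q_+=D(q)[(1-\alpha)e+\alpha w].\tag{1.7}$$

**Proof.** The equality constraints are equivalent to

$$D^{-1}(x_*^B)x^B=e-G^\top p,\qquad D^{-1}(v_*^N)v^N=e+Gq.$$

These give the formula for $\Phi$. The directions $D(x)(\eta-e)$ and $-D(v)\eta$ satisfy the corresponding homogeneous equations, which are (1.6). Formulae (1.7) restate (1.2). □

Thus $\Phi$ is comparable to the distance from the solution, and every small positive $z$ represents a strictly feasible pair. Equations (1.6), (1.7) are invariant under the interchange

$$(p,y,\tau,G)\longleftrightarrow(q,w,\alpha,-G^\top).\tag{1.8}$$

**Lemma 2.** *For complex $z$ of sufficiently small norm, system (1.6) has a unique solution. It is holomorphic in $z$, and*

$$y=Gq+O(|q||z|),\qquad w=-G^\top p+O(|p||z|).\tag{1.9}$$

**Proof.** The system is linear in $[y,w]$, with matrix $I+O(|z|)$ and right-hand side $O(|z|)$. Hence $y,w=O(|z|)$. Substituting this in (1.6) gives (1.9). □

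Near the solution, $\tau^*=1/(1-\min_j y^j)$ and $\alpha^*=1/(1-\min_i w^i)$. Let $j_k$ and $i_k$ be the first indices attaining these minima. We say that row $j_k$ and column $i_k$ *block* at step $k$. Under rule (1.3), we have $p_{k+1}^j=f_k^jp_k^j$ and $q_{k+1}^i=g_k^iq_k^i$, with multipliers

$$f_k^j=\varrho_k+\frac{1-\varrho_k}{1-y_k^{j_k}}(y_k^j-y_k^{j_k}),\qquad g_k^i=\varrho_k+\frac{1-\varrho_k}{1-w_k^{i_k}}(w_k^i-w_k^{i_k}).\tag{1.10}$$

In particular,

$$\begin{gathered}\varrho_k\le f_k^j\le\varrho_k+C|q_k|,\qquad \varrho_k\le g_k^i\le\varrho_k+C|p_k|,\\ \varrho_k\Phi_k\le\Phi_{k+1}\le\varrho_k\Phi_k+C|p_k||q_k|.\end{gathered}\tag{1.11}$$

**Lemma 3.** *Assume (1.3), (1.4), and put $\mu_k=\min(|p_k|,|q_k|)$. If $\Phi_0$ is sufficiently small and $\varrho_0\le\mu_0$, then for all $k$*

$$\Phi_{k+1}\le C\Phi_k^2,\qquad \varrho_{k+1}\le C\Phi_k^{r-1}\mu_{k+1}\le\mu_{k+1}.$$

**Proof.** If $\varrho_k\le\mu_k$, then (1.11) gives $\Phi_{k+1}\le C\mu_k\Phi_k$ and $\mu_{k+1}\ge\varrho_k\mu_k$. Therefore

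$$\varrho_{k+1}\le C\mu_k^r\Phi_k^r\le C\mu_k^r\varrho_k\le C\Phi_k^{r-1}\mu_{k+1}.$$

The assertion follows by induction. □

## 2. METHODS WITH A COMMON STEP

Let $\operatorname{val}G=\min_p\max_q p^\top Gq$, where $p$ and $q$ range over probability vectors. Adding $t$ to every entry of $G$ adds $t$ to its value. Hence the tableaux of value zero form a closed set of measure zero.

**Theorem 1.** *Let $\operatorname{val}G\ne0$. If the steps are admissible, $\alpha_k=\tau_k$ for all $k$, and $\Phi_k\to0$, then $a_k=O(2^k)$.*

**Proof.** By (1.8) and the minimax theorem, we may assume $\operatorname{val}G>0$. Consider an iteration with $\Phi$ small, and omit its number. The direct and dual directions are orthogonal, so $\Phi_+=s\Phi$, where $s=1-\tau\in(0,1]$. With $h=\tau/s$,

$$p_+=sD(p)(e+hy),\qquad q_+=sD(q)(e+hw),\qquad hy>-e,\quad hw>-e.$$

Define

$$\nu=\max\{0,-\min_j(Gq)^j\},\qquad \pi=\frac{|p|}{\Phi},\qquad E=\pi+\frac{\nu}{\Phi}.$$

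Then $0<E\le C$. Some component of $G^\top p$ is at least $|p|\operatorname{val}G$, so (1.9) and $hw>-e$ imply $h|p|\le C$. By (1.6),

$$(Gq)^j=[1+(Gq)^j]y^j+O(|p||q|),\tag{2.1}$$

whence $h\nu\le C$ as well. Consequently,

$$h\Phi E\le C,\qquad \Phi_+=\frac{\Phi}{1+h}\ge\gamma E\Phi^2.\tag{2.2}$$

It remains to show that $E$ cannot decrease too quickly.

First, $|q_+/s-q|\le Ch|p|\Phi$. Together with (2.2), this gives

$$E_+\ge\frac{\nu_+}{\Phi_+}\ge\frac{\nu}{\Phi}-Ch|p|\ge E-\frac{C\pi}{E}.\tag{2.3}$$

Next, suppose that $\pi_+\le\pi/2$. Then $hp^\top y\le-|p|/2$. Since $y>-e/h$, it follows that $\sum_jp^j|y^j|\le2|p|/h$. Using (2.1) and $|p|\le C/h$, we obtain

$$p^\top Gq\le-\frac{|p|}{2h}+\frac{C\Phi|p|}{h}.$$

The second equation of (1.6) reads $G^\top p=-D(e-G^\top p)w+G^\top D(p)y$. Thus

$$w^i(G^\top p)^i\le-\tfrac12(w^i)^2+C|w^i|\frac{|p|}{h}\le\frac{C|p|^2}{h^2}.$$

For small $\Phi$ these estimates yield

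$$\frac{p^\top Gq_+}{s}=p^\top Gq+h\sum_iq^iw^i(G^\top p)^i\le-\frac{|p|}{4h}.$$

Hence $\nu_+\ge s/(4h)$. By (2.2),

$$\pi_+\le\pi/2\quad\Longrightarrow\quad E_+\ge\frac1{4h\Phi}\ge\gamma E.\tag{2.4}$$

Implication (2.4) shows that $E_+\ge\gamma\pi$ at every step. Moreover, at every step

$$\text{either}\quad E_+\ge\gamma E\quad\text{or}\quad\pi_+\ge\gamma E^2.$$

Indeed, the first alternative holds by (2.4) if $\pi_+\le\pi/2$, and by (2.3) if $\pi/E^2$ is small. In the remaining case the second holds. In particular, $E_+\ge\gamma E^2$ always.

Now consider two successive steps. Under the first alternative, $E_{k+2}\ge\gamma E_{k+1}^2\ge\gamma E_k^2$. Under the second, $E_{k+2}\ge\gamma\pi_{k+1}\ge\gamma E_k^2$. Therefore $\ln(1/E_k)\le C2^{k/2}$, with a constant depending on the trajectory. By (2.2), $a_{k+1}\le2a_k+C2^{k/2}$. Dividing by $2^{k+1}$ and summing completes the proof. □

The condition on the value cannot be omitted. Suppose that all row and column sums of $G$ vanish, and that $p_0$, $q_0$ are multiples of $e$. Then $y=w=0$ along the trajectory, and any rate is possible.

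On some problems separate steps do no better. Suppose that row $j$ of $G$ strictly exceeds row $j'$ in every entry, and that column $i$ is strictly smaller than column $i'$ in every entry. Near the solution, $y^j-y^{j'}\ge\gamma|q|$. For any admissible step, the multiplier of $p^j$ in (1.7) is at least $\tau(y^j-y^{j'})$, and it is at least $1/2$ if $\tau\le1/4$. Hence $p_+^j\ge\gamma p^jq^i$, and similarly $q_+^i\ge\gamma p^jq^i$. Thus $a_k=O(2^k)$. For $\ell\ge2$ these problems form a non-empty open set, so an improvement of [1, Theorem 3] must be confined to part of the space of problems.

## 3. CONVERGENCE OF ORDER GREATER THAN TWO

We begin with the example $A=[1,1,1]$, $b=1$, $c^\top=[-2,1,2]$, for which $G=[1/3,1/4]^\top$. Start on the central path near the solution and use (1.3), (1.4). Row 2 and the only column always block. By (1.10) and Lemma 3,

$$p_{k+1}^1\asymp p_k^1q_k,\qquad p_{k+1}^2=\varrho_kp_k^2,\qquad q_{k+1}=\varrho_kq_k,\qquad \Phi_k\asymp p_k^1.$$

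With $Q_k=\ln(1/q_k)$, this becomes

$$a_{k+1}=a_k+Q_k+O(1),\qquad Q_{k+1}=ra_k+Q_k+O(1).$$

The eigenvalues are $1\pm\sqrt r$, so $a_{k+1}/a_k\to1+\sqrt r$. The order is three for $r=4$, whereas Theorem 1 limits every common-step rule to order two.

The gain here comes from the fact that the only component of $q$ is always multiplied by $\varrho_k$. In higher dimensions just one row and one column block at each step. We shall make the rows block in turn.

**Theorem 2.** *Let $m\ge3$ and $d\ge4$. There are $\varepsilon>0$ and a non-empty open set of problems (1.1) with the following property. For any $r>1$ and $0<\varkappa_1\le\varkappa_2$, if $\Phi_0$ is sufficiently small and*

$$\|nD(x_0)v_0/\Phi_0-e\|_\infty\le\varepsilon/4,\tag{3.1}$$

*then every sequence obeying (1.3), (1.4) has order at least $\theta_{d+5}$.*

*The same holds with $m$ and $d$ interchanged. In particular, order at least $\theta_{\ell+5}$ is attained for every size with $\ell\ge4$.*

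**Proof.** The interchange is justified by (1.8). Put

$$W=d+4,\qquad \delta=1/40,\qquad \varepsilon=\delta/(4d+4).$$

*1. The tableau.* Define

$$\begin{gathered}L_1=-2d-1,\quad L_2=d+1-\delta,\quad L_3=1+2\delta,\quad L_j=1\quad(4\le j\le d),\\ t_1=\tfrac12,\quad t_2=d+2,\quad t_j=d+j+\tfrac12\quad(3\le j<d).\end{gathered}$$

Let $I_j$ be the closed interval from $t_{j-1}$ to $t_j$, where $t_0=-\infty$ and $t_d=+\infty$. Put $\beta_j=j-3/2$ for $j<d$, and let $\beta_d$ be large. Since $\beta_j$ and $L_j$ have the same sign, the numbers

$$H^{j1}=\frac{\beta_j}{\exp L_j-1},\qquad H^{j2}=H^{j1}\exp L_j=H^{j1}+\beta_j$$

are positive. With $\vartheta(t)=1/(1+\exp(-t))$ and a small $\omega>0$, set

$$\begin{gathered}G^{11}=0,\qquad G^{j+1,1}=G^{j1}+(\beta_{j+1}-\beta_j)\vartheta(t_j),\\ G^{j2}=G^{j1}-\beta_j,\qquad G^{j3}=G^{j1}+H^{j1},\qquad G^{ji}=G^{j3}-\omega\quad(i\ge4).\end{gathered}$$

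Then $G^{j3}-G^{ji}=H^{ji}$ for $i=1,2$.

Write $\xi=\ln(q^2/q^1)$, where the superscripts are component numbers. If $q^i=0$ for $i\ge3$, then

$$(Gq)^{j+1}-(Gq)^j=(\beta_{j+1}-\beta_j)[\vartheta(t_j)-\vartheta(\xi)]\,|q|.\tag{3.2}$$

For such $q$, component $j$ of $Gq$ is smallest precisely when $\xi\in I_j$. In each column $i\ge3$ the first entry is strictly smallest, because $G^{13}<0.51$ and $G^{j3}>\vartheta(1/2)>0.62$ for $j\ge2$.

Finally, put

$$\Lambda(p)=\ln\frac{\sum_jp^jH^{j2}}{\sum_jp^jH^{j1}}.$$

For non-zero $p\ge0$, this lies between the least and greatest $L_j$ with $p^j>0$. Fix $\beta_d$ so large that:

(a) $(Gq)^d-(Gq)^j\ge|q|$ for all $j<d$ and all $q>0$ with $\xi\le t_{d-1}-1/4$;

(b) $|\Lambda(p)-1|\le\varepsilon/2$ whenever $p>0$ and $p^j\le2p^d$ for all $j$.

Property (a) is obtained from (3.2) and the growth of $G^{d3}$ with $\beta_d$. Property (b) follows from $L_d=1$ and $H^{d1}\to\infty$.

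We next take $\omega$ small, then allow any tableau in a sufficiently small neighbourhood of $G$, and lastly take $\Phi_0$ small. The constants $C,\gamma$ in parts 2 and 3 do not depend on $\Phi_0$.

*2. One iteration.* By (3.1), $|\xi_0|\le\varepsilon$, and any two components of $z_0$ are within a factor of two. Lemma 3 shows that $\varrho_k/\mu_k$ is uniformly small. By (1.9), column 3 always blocks, and

$$g_k^i=\sum_jp_k^j(G^{j3}-G^{ji})+o(|p_k|),$$

uniformly in $k$ as $\Phi_0\to0$. The multipliers of the columns $i\ge3$ are therefore at most $O(\omega)$ times those of columns 1 and 2. For $k\ge1$ these columns carry a share $O(\omega)$ of $|q_k|$. Since $|p_{k+1}|\le C|p_k||q_k|$, we obtain

$$|q_{k+1}|\asymp|p_k||q_k|,\qquad \Phi_k\asymp|q_k|,\qquad |\xi_{k+1}-\xi_k-\Lambda(p_k)|\le\varepsilon/2.\tag{3.3}$$

Call row $j$ *free* at step $k$ if $\xi_k$ is at distance at least $\varepsilon$ from $I_j$. By (3.2) and (1.9), a free row does not block and has $f_k^j\asymp|q_k|$. This is also true at $k=0$, since row 1 is smallest in the columns $i\ge3$. If all rows but one are free, the remaining row blocks.

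*3. Comparison of rows.* Put $\kappa_k=\ln(|q_k|/\varrho_k)$. By (1.4), (3.3) and Lemma 3,

$$\kappa_k=(r-1)a_k+O(1),\qquad \kappa_{k+1}\ge2\kappa_k-C.\tag{3.4}$$

The number $\ln(f_k^j/|q_k|)$ always lies in $[-\kappa_k,C]$. It equals $-\kappa_k$ for the blocking row and is at least $-C$ for a free row.

Suppose that row $j$ blocks at step $t$ and that row $j'$ is free at steps $t,\dots,k-1$, where $t<k\le t+2W$. If $t\ge W$, suppose also that $j'$ is free at one of the $W$ steps preceding $t$. We claim that

$$p_k^j\le\exp(-\kappa_0/2)\,p_k^{j'}.\tag{3.5}$$

Summing (3.4) gives $\kappa_t\ge\kappa_0+\sum_{l<t}\kappa_l-Ct$. Hence

$$\begin{aligned}\ln\frac{p_k^j}{p_k^{j'}}&\le C(k+1)-\kappa_t+\sum_{l<t,\ j'\text{ not free}}\kappa_l\\&\le C(t+2W+1)-\kappa_0-\sum_{l<t,\ j'\text{ free}}\kappa_l.\end{aligned}$$

For $t\ge W$ the last sum is at least $2^{t-W}(\kappa_0-C)$. Thus (3.5) holds for all $t$ once $\kappa_0$ is large.

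Call a set of rows *leading* if every row outside it is smaller than some row in it by the factor in (3.5). By (3.3), the increment of $\xi$ is then within $\varepsilon$ of the interval spanned by the numbers $L_j$ of the leading rows.

*4. The sequence of blocking rows.* While $\xi_k\le t_{d-1}-1/4$, property (a) gives row $d$ the largest multiplier. The inequalities $p_k^j\le2p_k^d$ therefore persist, and (b) applies. It follows that

$$|\xi_k-k|\le(k+1)\varepsilon,\qquad 0\le k\le2d+1.$$

In this first pass, the only non-free row is row 1 at $k=0$, row 2 for $1\le k\le d+1$, row $j$ at $k=d+j$ for $3\le j\le d$, and row $d$ at $k=2d+1$. At $k=d+2$ all rows except possibly 2 and 3 are free.

We claim that, from $k=2d+1$ onwards, $\xi_k$ runs cyclically through the $W$ integer positions of Table 1, beginning with the last. Its *offset* from the listed position always has modulus less than $1/4$.

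**Table 1**

| Position | $0$ | $-2d-1$ | $-d$ | $1$ | $d+2$ | $d+3$ | $d+j$, $4\le j\le d$ | $2d+1$ |
|---|---|---|---|---|---|---|---|---|
| Rows that may be non-free | 1 | 1 | 1 | 2 | 2, 3 | 3 | $j$ | $d$ |
| Leading rows before the step | 1 | 2 | 2 | 2 | 3 | 3, 4 | $j$ | 1 |
| Change of offset, to within $\varepsilon$ | 0 | $-\delta$ | $-\delta$ | $-\delta$ | $2\delta$ | $\psi$ | 0 | 0 |

Suppose the claim holds up to the current step. The non-free rows are as listed, by the definition of the intervals $I_j$. The last $d+1$ steps of the first pass have the same pattern as the last $d+1$ steps of the cycle. No row is non-free for $W$ consecutive steps, so the additional hypothesis for (3.5) is satisfied.

Reading this pattern backwards gives the leading rows:

- At positions $2d+1$ and $0$, rows $2,\dots,d$ have all blocked since row 1 was last non-free.
- At positions $-2d-1$, $-d$ and $1$, rows $3,\dots,d,1$ have blocked since row 2 was last non-free.
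- At position $d+2$, rows $4,\dots,d,1,2$ have blocked since row 3 was last non-free.
- At position $d+3$, all rows other than 3 and 4 have blocked since row 4 was last non-free.
- At position $d+j$ with $4\le j\le d$, all other rows have blocked since row $j$ was last non-free.

In each case (3.5) applies. The values of $L_j$ now give the next position and the last line of the table, with $0\le\psi\le2\delta$.

Let $\phi$ be the offset at position $d+2$. If $\phi\le-\varepsilon$, row 3 is free there and leads alone at the next step, so we may take $\psi=2\delta$. If $\phi\ge\varepsilon$, row 3 blocks there and row 4 leads alone at the next step, so we may take $\psi=0$. One cycle later the offset $\phi'$ satisfies

$$|\phi'-(\phi-\delta+\psi)|\le W\varepsilon\le\delta/2.$$

Thus $|\phi|\le4\delta$ implies $|\phi'|\le4\delta$, in both of these cases and also when $|\phi|<\varepsilon$. In the first cycle, $|\phi+3\delta|\le(2d+7)\varepsilon\le\delta$. All offsets are consequently at most $8\delta+W\varepsilon<1/4$ in modulus, which completes the induction.

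*5. The order.* After the first pass, every row blocks at least once in any $W$ consecutive steps. The numbers $\kappa_k$ increase, so for large $k$

$$\ln\frac1{|p_k|}\ge\sum_{l<k}a_l+(r-1)a_{k-W}-Ck.$$

By (3.3), $a_{k+1}=a_k+\ln(1/|p_k|)+O(1)$. Put $\theta=\theta_{W+1}$. Since $\theta>2$ and $a_k\ge\gamma2^k$, for all large $k$ we have

$$a_{k+1}\ge\sum_{l\le k}a_l+\frac{r-1}{\theta-1}a_{k-W}+1.$$

If $a_l\ge\gamma\theta^l$ for $l\le k$, with $\gamma\le1$, then by (1.5) the right-hand side is at least

$$\gamma\frac{\theta^{k+1}-1}{\theta-1}+\gamma\frac{(\theta-2)\theta^{k+1}}{\theta-1}+1\ge\gamma\theta^{k+1}.$$

Choosing $\gamma$ to cover the initial terms gives $a_k\ge\gamma\theta_{d+5}^{\,k}$ for all $k$. □

## 4. AN UPPER BOUND FOR THE ORDER

Some row and some column must avoid blocking during any $\ell-1$ consecutive steps. This suggests an upper bound, but a row that nearly ties with the blocking row also receives a very small multiplier. We control such near-ties by the following estimate.

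**Lemma 4.** *Let $\lambda>1$, and let $F$ be holomorphic with $|F|\le1$ in the polydisc $\|\zeta\|_\infty<\lambda$ of $\mathbb C^J$. Suppose that $|F(\zeta_*)|\ge\exp(-S)$ at some $\zeta_*\in[0,1]^J$, where $S>0$. Then, for $T>0$,*

$$\operatorname{mes}\{\zeta\in[0,1]^J:|F(\zeta)|<\exp(-TS)\}\le CJ\exp(-\gamma T),$$

*where $C$ and $\gamma$ depend only on $\lambda$.*

**Proof.** For $\zeta$ on the boundary of the cube, the function $f(t)=F(\zeta_*+t(\zeta-\zeta_*))$ is holomorphic in the $(\lambda-1)$-neighbourhood of $[0,1]$. Map this neighbourhood conformally onto the unit disc, fixing zero, and denote the new variable by $\omega$. The segment is mapped into a disc $|\omega|\le R<1$, on which the inverse map is Lipschitz.

Let $\omega_1,\dots,\omega_\nu$ be the zeros of $f$ in $|\omega|\le(1+R)/2$. Divide $f$ by their Blaschke product. The quotient has modulus at most one, and at least $\exp(-S)$ at the origin. Evaluation at the origin also gives $\nu\le CS$. Harnack's inequality for the logarithm of the modulus of the quotient yields

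$$|f|\ge\exp(-CS)\prod_{i=1}^{\nu}\frac{|\omega-\omega_i|}{2},\qquad|\omega|\le R.$$

Cartan's lemma [15, Ch. I] states that, for $h>0$, the product $\prod_i|\omega-\omega_i|$ is at least $(h/3)^\nu$ outside discs whose radii sum to at most $2h$. For $h\le1$, therefore, $|f(t)|\ge\exp[-CS(1+\ln(1/h))]$ outside a subset of $[0,1]$ of measure $Ch$. Choosing $h$ in terms of $T$ bounds the exceptional set on each segment by $C\exp(-\gamma T)$.

In radial coordinates centred at $\zeta_*$, the volume of the cube is $Jt^{J-1}dt$ times a probability measure on its boundary. Integration gives the result. □

**Theorem 3.** *Suppose that no row or column of $G$ contains two equal entries. Let $r>1$, $\varkappa>0$, $0<\bar\varrho<1$ and $K\ge1$. Use rule (1.3) with random fractions satisfying*

$$\varkappa\Phi_k^r\le\varrho_k\le\bar\varrho.$$

*Assume that, given the starting point and the earlier fractions, $\ln\varrho_k$ has a density bounded by $K^{k+1}$. Then there is $\Phi_*>0$ such that, for almost every strictly feasible start with $\Phi_0\le\Phi_*$, with probability one*

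$$a_k=O(\theta_{\ell-1}^{\,k}).$$

The fractions may depend on the problem and on the entire history. For example, the density condition holds if an arbitrarily chosen value is multiplied by an independent factor uniform on $[1,1+2^{-k}]$.

**Proof.** By Fubini's theorem, we may take $z_0$ uniform on $\{z>0:|z|\le\Phi_*\}$. For small $\Phi_*$, (1.11) keeps the trajectory in this set.

*1. A comparison sequence.* A *scheme* of length $k$ is a list of indices $j_l,i_l$ and numbers $s_l=\bar\varrho\,2^{-\sigma_l}$, $0\le l<k$, where the $\sigma_l$ are non-negative integers. A trajectory *follows* the scheme if these are its blocking indices and $s_l/2<\varrho_l\le s_l$.

By (1.11), $a_{l+1}\le(r+1)a_l+C$. If $\Phi_0\ge\exp(-k)$, then $\sigma_l\le C^k$ for $l<k$. Such trajectories follow at most $\exp(Ck^2)$ different schemes.

For a fixed scheme define $\bar z_l=[\bar p_l,\bar q_l]$ by $\bar z_0=e$ and

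$$\bar p_{l+1}^j=\bar p_l^j\cdot\begin{cases}s_l,&j=j_l,\\ \max(s_l,\|\bar q_l\|_\infty),&j\ne j_l,\end{cases}\qquad \bar q_{l+1}^i=\bar q_l^i\cdot\begin{cases}s_l,&i=i_l,\\ \max(s_l,\|\bar p_l\|_\infty),&i\ne i_l.\end{cases}\tag{4.1}$$

In logarithmic coordinates this map is monotone and has Lipschitz constant two in the maximum norm.

Choose $\lambda>1$ with $\lambda\bar\varrho<1$. Apply formulae (1.10), with the indices prescribed by the scheme, to complex data in the polydisc

$$\|z_0\|_\infty<\lambda\Phi_*,\qquad|\varrho_l|<\lambda s_l\quad(l<k).\tag{4.2}$$

For small $\Phi_*$, all multipliers have modulus at most one. By Lemma 2, $z_k$ is holomorphic on (4.2). Each multiplier has modulus at most $C$ times the factor that (4.1) assigns to the moduli of the current components. Induction gives

$$|z_k^i|\le\exp(C2^k)\,\bar z_k^i\tag{4.3}$$

throughout (4.2), uniformly over schemes.

*2. A point without cancellation.* We construct data with $0<z_0\le\Phi_*e$ and $0<\varrho_l\le s_l$ for which

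$$|z_k^i|\ge\exp(-Ck2^k)\,\bar z_k^i\quad\text{for all }i.\tag{4.4}$$

The intermediate vectors need not be positive.

Call a vector *$R$-separated* if its components are non-zero and any two of their moduli differ by a factor of at least $R$. By (1.9) and the hypothesis on $G$, there is $R_*$ such that, if $p$ and $q$ are $R_*$-separated, then

$$|y^j-y^{j'}|\asymp|q|\quad(j\ne j'),\qquad |w^i-w^{i'}|\asymp|p|\quad(i\ne i').$$

There are consequently constants $C_1,C_2\ge2$ with the following properties for $0<\varrho_l\le\bar\varrho$:

- If $\varrho_l>C_1|q_l|$, all $f_l^j$ lie in $[\varrho_l/2,2\varrho_l]$.
- If $\varrho_l<|q_l|/C_1$, all $|f_l^j|$ with $j\ne j_l$ lie in $[|q_l|/C_2,C_2|q_l|]$.

The corresponding statements hold for columns.

Put $R_l=R_*C_2^{2(k-l)}$. Choose $p_0,q_0$ to be $R_0$-separated, with components in $[\exp(-Ck),\Phi_*]$. Given $R_l$-separated vectors $p_l,q_l$, require

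$$\frac{\varrho_l}{|q_l|}\notin[C_1^{-1},C_1],\qquad \frac{\varrho_l|p_l^{j_l}|}{|q_l||p_l^j|}\notin[(C_2R_l)^{-1},C_2R_l]\quad(j\ne j_l),$$

together with the corresponding conditions for columns. These exclude $n$ intervals of values of $\ln\varrho_l$, each of length $O(k)$. Hence they can be met with $s_l\exp(-Ck)\le\varrho_l\le s_l$.

The vectors $p_{l+1},q_{l+1}$ are then $R_{l+1}$-separated. Each multiplier has modulus at least $\exp(-Ck)$ times the factor that (4.1) assigns to the current moduli. The logarithmic error therefore at most doubles and increases by $Ck$ at each step. This gives (4.4).

*3. The probability of a further decrease.* Put $\bar a_k=-\ln\|\bar z_k\|_\infty$. Take a component at which $\bar z_k$ is largest, and divide the corresponding component of $z_k$ by the bound (4.3). Apply Lemma 4 in the $n+k$ variables $z_0/\Phi_*$ and $\varrho_l/s_l$, with $S=Ck2^k$ and $T=k^3$.

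On the event that the trajectory follows the scheme, the joint density of these variables is at most $\exp(Ck^2)$. On that event $\Phi_k\ge z_k^i$ for every $i$. Thus the probability of following the scheme and having

$$a_k>\bar a_k+Ck^42^k$$

is at most $\exp(Ck^2-\gamma k^3)$. This remains summable in $k$ after multiplication by the number of schemes. Since $\Phi_0\ge\exp(-k)$ for all large $k$, the Borel–Cantelli lemma gives, with probability one,

$$a_k\le\bar a_k+C'(k+1)^42^k\quad\text{for all }k.\tag{4.5}$$

Here $\bar z_k$ is formed from the scheme actually followed, and $C'$ denotes constants depending on the trajectory.

*4. The recurrence.* Put

$$M_k=\max\{-\ln\|\bar p_k\|_\infty,\,-\ln\|\bar q_k\|_\infty\}\ge\bar a_k\ge0.$$

The lower bound on $\varrho_l$ and (4.5) imply

$$\ln(1/s_l)\le rM_l+C'(l+1)^42^l.$$

Choose a row that does not block at steps $k-\ell+1,\dots,k-1$. Its factor in (4.1) is at least $\exp(-M_l)$ at each of those steps, and at least $s_l$ at each earlier step. There is a column with the same property. Hence

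$$M_k\le\sum_{l<k}M_l+(r-1)\sum_{l\le k-\ell}M_l+C'(k+1)^42^k.$$

For $\theta=\theta_{\ell-1}$, equation (1.5) gives

$$\sum_{t\ge1}\theta^{-t}+(r-1)\sum_{t\ge\ell}\theta^{-t}=1.$$

It follows that

$$\frac{M_k}{\theta^k}\le\max_{l<k}\frac{M_l}{\theta^l}+C'(k+1)^4\Big(\frac2\theta\Big)^k.$$

The last terms are summable because $\theta>2$. Thus $M_k=O(\theta^k)$, and (4.5) completes the proof. □

The exceptional starting points cannot be dispensed with. Let $G$ be a square circulant matrix with distinct entries in its first row, and let $p_0,q_0$ be multiples of $e$. Then $y_k,w_k$ are multiples of $e$ at every step, and $\Phi_{k+1}=\varrho_k\Phi_k$. Under (1.4) the order is $r+1$, whatever the dimension.

Fix $r>1$ and $0<\varkappa_1<\varkappa_2$. Say that order $\rho$ is *guaranteed* on a problem if every neighbourhood of its solution contains a set of strictly feasible starts of positive measure from which all sequences obeying (1.3), (1.4) have order at least $\rho$. Let $\rho_*(m,n,r)$ be the supremum of the guaranteed orders over problems whose tableau has no repeated entry in any row or column.

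**Corollary.** *If $\ell=\min(m,n-m)\ge4$, then*

$$\theta_{\ell+5}\le\rho_*(m,n,r)\le\theta_{\ell-1}.$$

*In particular, for fixed $r$ and $\ell\to\infty$,*

$$\frac1{32}-o(1)\le\frac{2^\ell(\rho_*-2)}{r-1}\le2.$$

**Proof.** The open set in Theorem 2 contains tableaux with distinct entries, and (3.1) defines a set of starts of positive measure in every neighbourhood of the solution. This gives the lower bound. For the upper bound, apply Theorem 3 with $\varrho_k/\Phi_k^r$ independent and uniform on $[\varkappa_1,\varkappa_2]$.

Finally, (1.5) gives $\theta_s-2\le(r-1)2^{-s}$. Hence $\theta_s^{\,s}=2^s(1+o(1))$ and $\theta_s-2=(r-1)2^{-s}(1+o(1))$. □

For example, a guarantee of cubic order in this sense requires $r\ge1+3^{\ell-1}$. For $\ell\ge4$, the exponent $r=1+3^{\ell+5}$ provides it on an open set of problems. The exact value of $\rho_*$ between the two bounds is not determined here.
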